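# Sample Sizes for Rejecting Nonparametric and Deep Cox Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when right-censored data can refute the nonparametric Cox model $\log\lambda(t|x)=a(t)+b(x)$. Suppose that the $p$ covariates have a bounded density, that the censoring hazard is bounded away from zero and infinity, and that both are known only up to a fixed, arbitrarily small relative error. We show that every log hazard in a Hölder ball of smoothness $\alpha>1$ generates exactly the same data as a Cox model with one omitted covariate. Consequently, once the bound $B$ on $|a|$ and $|b|$ exceeds a constant, no test has power above its size against these alternatives unless $b$ is restricted further. Against each fixed nonproportional alternative in the ball, the required sample size has exact order $R^{p/(2\alpha)}$ when $b$ lies in a Hölder ball of large radius $R$. It has exact order $N^2L^2\log N$ when $b$ is a ReLU network with parameters bounded by one, whose width $N$ and depth $L$ exceed a constant. If censoring may not depend on the omitted covariate, the exact representation fails, and its worst-case error has exact order $(B\log B)^{-\alpha}$.

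## 1 Introduction

The proportional hazards model (Cox, 1972) is the usual starting point for regression with censored survival times, and its fit is routinely examined (Grambsch and Therneau, 1994). A rejection of the linear model can mean that the hazards are not proportional, or only that the log relative risk is not linear. The nonparametric Cox model leaves the relative risk unspecified, and so appears to isolate the first explanation.

Deep neural networks (DNNs) have made this model practical (Katzman et al., 2018; Kvamme et al., 2019), and Zhong et al. (2022) and Ghosal et al. (2026) developed inference for it. Su et al. (2024) estimated an unstructured log conditional hazard by a bounded ReLU network with parameters in $[-1,1]$. They used this estimator to construct a goodness-of-fit test for the nonparametric Cox model, with an asymptotic level at a fixed null distribution. Their work raises a prior question. How many observations does any test need to reject such a model, and how does the answer depend on the flexibility of the relative risk?

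Shah and Peters (2020) showed that no valid test of conditional independence has nontrivial power when the conditioning variable is continuous. A rapidly varying function of that variable can act as a hidden variable. Müller et al. (2025) showed that a model class cannot be falsified in a distribution-free way if it can interpolate many more than $n^2$ points, and that between $n$ and $n^2$ the answer depends on the class. Blais et al. (2021) and Chen et al. (2026) proved that testing certain Boolean classes is nearly or fully as hard as learning them. These last three papers concern prediction error or noiseless labels.

It is not clear that such arguments apply to the Cox model, since a hidden variable can only rescale one common baseline hazard. Omitted covariates are known to produce some nonproportional hazards (Hougaard, 1986; see Liu, 2026, for a recent account). However, the classical frailty model is restrictive enough to be identified (Elbers and Ridder, 1982), and the Cox mixtures of Nagpal et al. (2021) use several baselines. We are not aware of earlier results on which alternatives a Cox model can imitate, or up to what sample size.

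Our contributions are threefold. Throughout, the alternatives have Hölder smoothness $\alpha>1$ and the covariate density is bounded.

First, when the censoring hazard is bounded away from zero and infinity, every alternative is exactly a Cox model with a Gompertz baseline and one omitted covariate. The effect of this covariate on survival is bounded, and its effect on censoring is arbitrarily small. If it must have no effect on censoring, we find the exact order of the approximation error.

Second, we deduce that proportional hazards alone is not a testable hypothesis. With slightly uncertain random censoring, this holds at a fixed, sufficiently large bound on the log hazard. With known censoring, it holds when that bound is removed.

Third, under slightly uncertain censoring and covariate distributions, and again for a sufficiently large bound, we determine the sample size needed for the two function classes used by Su et al. (2024). For a Hölder ball it is the square root of the metric entropy. For the network class it is the metric entropy itself. Both results are sharp up to constants and hold at every fixed nonproportional alternative.

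Section 2 sets up the problem. Section 3 gives the representation and the error bound, and Section 4 gives the results on testing. Sections 5 and 6 contain examples and remarks. All proofs are in the supplementary materials.

## 2 Methodology

### 2.1 Deep Neural Networks

Let $\sigma(u)=\max(u,0)$ act componentwise. A network of depth $L$ and width $N$ is a function
$$
b(x)=W_Lb_L(x)+\nu_L,\qquad b_{l+1}(x)=\sigma\{W_lb_l(x)+\nu_l\},\qquad b_0(x)=x\in[0,1]^p,
$$
whose hidden layers $b_1,\ldots,b_L$ have at most $N$ coordinates each. Let $\mathcal G(N,L,B)$ be the class of such functions with all entries of $W_l$ and $\nu_l$ in $[-1,1]$ and with $\|b\|_\infty\le B$. We call
$$
\kappa=N^2L^2\log N
$$
the capacity of the class.

Let $\mathcal C_d^\alpha(R)$ be the Hölder ball of radius $R$ on $[0,1]^d$. Its norm adds the sup-norms of the derivatives of order less than $\alpha$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder seminorms of those of order $\lceil\alpha\rceil-1$. We compare $\mathcal G(N,L,B)$ with
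$$
\mathcal B_R=\{b\in\mathcal C_p^\alpha(R):\|b\|_\infty\le B\},\qquad
\mathcal B_\infty=\{b\in C^\infty([0,1]^p):\|b\|_\infty\le B\}.
$$

### 2.2 Hypotheses

The survival time $T$ and censoring time $C$ are independent given $X\in[0,1]^p$, and follow-up ends at time one. We observe $n$ independent copies of $Z=(Y,\Delta,X)$, where $Y=\min(T,C,1)$ and $\Delta=I\{T\le\min(C,1)\}$. Their empirical measure is $\mathbb P_n$.

Write $P_{g,q,\gamma}$ for the law of $Z$ when $T$ has conditional hazard $e^{g(t,x)}$, $C$ has conditional hazard $\gamma(t,x)$, and $X$ has density $q$. Let $f(t|x)$ and $S(t|x)$ be the density and survival function of $T$, and let $G(t|x)$ be the survival function of $C$.

Fix a reference design $(q,\gamma)$, known to the statistician. The alternatives are $P_g=P_{g,q,\gamma}$. For a class $\mathcal B$ of log relative risks and $0\le\delta\le1/2$, the null hypothesis is
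$$
\mathcal H_\delta(\mathcal B)=\left\{P_{a+b,q',\gamma'}:\ \|a\|_\infty\le B,\ b\in\mathcal B,\ |q'-q|\le\delta q,\ |\gamma'-\gamma|\le\delta\gamma\right\},
$$
where $a$ is a function of $t$. Thus $\delta$ measures the uncertainty about the design, and no smoothness is imposed on $q'$ or $\gamma'$. For a possibly randomized test $\varphi$, put
$$
\operatorname{Size}(\varphi;\mathcal B)=\sup_{P\in\mathcal H_\delta(\mathcal B)}P^n\varphi,\qquad
\operatorname{Pow}(\varphi;g)=P_g^n\varphi .
$$
Let $n^*(g,\mathcal B)$ be the smallest $n$ at which some test has size at most $0.05$ and power at least $0.95$ at $g$.

We measure nonproportionality by
$$
d(g)=\inf_{a,b}\iint|g(t,x)-a(t)-b(x)|\,q(x)\,dt\,dx,
$$
with the infimum over bounded measurable functions. The average of $|g(t,x)-g(t',x)-g(t,x')+g(t',x')|$ is at most $4d(g)$. Hence a continuous $g$ has $d(g)>0$ unless the hazards are proportional on the support of $X$.

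## 3 Representation and Nonasymptotic Error Bound

We use the following conditions.

- (C1) The log hazard $g$ belongs to $\mathcal F=\mathcal C_{p+1}^\alpha(B_0)$, where $\alpha>1$.
- (C2) The covariate density satisfies $q\le c_0$.
- (C3) The censoring hazard satisfies $0\le\gamma\le c_2$.
- (C4) We have $\gamma\ge c_1>0$ and $\delta>0$.

Conditions (C1)–(C3) follow Su et al. (2024), whose normal approximation also requires $\alpha>1$. Condition (C4) says that there is random censoring throughout follow-up and that the design is not known exactly.

The letters $c$ and $K$ denote positive constants that may change between occurrences. They, and the thresholds $B_1,B_*,R_*,N_*$ below, depend only on $\alpha,p,B_0,c_0,c_2$, and also on $c_1,\delta$ when (C4) is assumed. Any further dependence is stated.

**Theorem 3.1 (Exact representation).** *Suppose that (C1)–(C4) hold. There is a constant $\beta\ge1$ such that, for every $g\in\mathcal F$, $P_g$ is the law of $(Y,\Delta,X)$ in a model with an additional covariate $V\in[0,1)$ and the following properties.*

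1. *The conditional density $\rho(x,v)$ of $V$ given $X=x$ satisfies $|\rho-1|\le\delta/3$.*
2. *Given $(X,V)=(x,v)$, the times $T$ and $C$ are independent, and $T$ has log hazard $\beta t+\Psi(x,v)$ with $|\Psi|\le3\beta$. The function $\Psi$ is smooth and $1$-periodic in $v$, and each of its derivatives is bounded uniformly over $g\in\mathcal F$.*
3. *The hazard of $C$ given $(X,V)=(x,v)$ differs from $\gamma(t,x)$ by at most $\delta\gamma(t,x)$.*

*For a constant integer $M\ge2$, there is also such a representation with $V\in\{0,\ldots,M-1\}$. In it, $\rho$ is a density relative to the uniform distribution, and $\Psi(x,v)$ is replaced by $\Psi(\lfloor Mx\rfloor/M,v/M)$.*

We write $B_*=3\beta$. In the enlarged model, $T$ and $C$ may be dependent given $X$ alone, so the theorem is related to the nonidentifiability result of Tsiatis (1975). Here the dependence comes from a single Cox covariate and changes the censoring hazard by an arbitrarily small fraction. The representation forces $g$ to be Lipschitz in $t$, so it cannot extend to $\alpha<1$.

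Now suppose that the omitted covariate has no effect on censoring. Let $\mathcal M_B$ be the set of conditional densities
$$
\bar f(t|x)=\int e^{a(t)+b}\exp\left\{-e^b\int_0^te^{a(s)}ds\right\}\pi_x(db),\qquad 0\le t\le1,
$$
where $\|a\|_\infty\le B$ and $\pi_x$ is a probability kernel on $[-B,B]$.

**Theorem 3.2 (Nonasymptotic error bound).** *Suppose that (C1) and (C2) hold. For all $B\ge B_1$,*
$$
c(B\log B)^{-\alpha}\le\sup_{g\in\mathcal F}\ \inf_{\bar f\in\mathcal M_B}\iint|\bar f(t|x)-f(t|x)|\,q(x)\,dt\,dx\le K(B\log B)^{-\alpha}.
$$
*The upper bound also holds in sup-norm.*

## 4 Goodness-of-fit Tests

### 4.1 Unrestricted Relative Risk

**Theorem 4.1 (Absence of power).** *Suppose that (C1)–(C3) hold.*

*(a) If (C4) holds and $B\ge B_*$, then for every $n$, every test $\varphi$ and every $g\in\mathcal F$,*
$$
\operatorname{Pow}(\varphi;g)\le\operatorname{Size}(\varphi;\mathcal B_\infty).
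$$
*This remains true if the null hypothesis is restricted to $q'=q$.*

*(b) If $\delta=0$ and $B\ge B_1$, then for every $n$, $\varphi$ and $g\in\mathcal F$,*
$$
\operatorname{Pow}(\varphi;g)\le\operatorname{Size}(\varphi;\mathcal B_\infty)+K\sqrt n\,(B\log B)^{-\alpha}.
$$
*On the other hand, for each such finite $B$ there are $g\in\mathcal F$ and tests whose size tends to zero and whose power at $g$ tends to one.*

Letting $B\to\infty$ in (b) shows that a test valid for all Cox models has no power even in the absence of random censoring. If the design is known, a bound on the log hazard restores some power. By (a), an arbitrarily small uncertainty about random censoring removes that power again when the bound is large enough.

### 4.2 Relative Risk in a Hölder Ball

For $d_0>0$, let $\mathcal F(d_0)=\{g\in\mathcal F:d(g)\ge d_0\}$. Divide $[0,1]$ into equal intervals $I_1,\ldots,I_J$, and let $\psi_g(Z)$ be the vector of martingale residuals
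$$
\psi_{g,j}(Z)=\Delta I(Y\in I_j)-\int_{I_j}I(Y\ge t)e^{g(t,X)}dt,\qquad j=1,\ldots,J.
$$
For a partition of $[0,1]^p$ into $D$ equal cubes, define
$$
U_g=\frac D{n(n-1)}\sum_{i\ne i'}I(X_i\text{ and }X_{i'}\text{ share a cube})\,\psi_g(Z_i)^\top\psi_g(Z_{i'}).
$$
This is a specification statistic of the kind used by Zheng (1996). We reject the Cox model when $U_g$ is *small* for some $g$ in a finite subset of $\mathcal F(d_0)$, that is, when a nonproportional model fits even within fine cells.

**Theorem 4.2 (Sample size for a Hölder null).** *Suppose that (C1)–(C3) hold and $R\ge R_*$.*

*(a) If (C4) holds and $B\ge B_*$, then for every $n$, $\varphi$ and $g\in\mathcal F$,*
$$
\operatorname{Pow}(\varphi;g)\le\operatorname{Size}(\varphi;\mathcal B_R)+KnR^{-p/(2\alpha)}.
$$

*(b) For every $B>0$, $d_0>0$ and $n\ge2$, there is a test with*
$$
\operatorname{Size}(\varphi;\mathcal B_R)+\sup_{g\in\mathcal F(d_0)}\{1-\operatorname{Pow}(\varphi;g)\}\le K\left(\frac1n+\frac{R^{p/\alpha}}{n^2}\right),
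$$
*where $K$ also depends on $B$ and $d_0$.*

*In particular, under the conditions of (a), $n^*(g,\mathcal B_R)\asymp R^{p/(2\alpha)}$ for every fixed $B$ and every fixed $g\in\mathcal F$ with $d(g)>0$.*

### 4.3 Deep Cox Models

For the network null, we replace $U_g$ by
$$
T_g=\max_\Pi\sum_{E\in\Pi}\left|\mathbb P_n\{\psi_g(Z)I(X\in E)\}\right|_1,
$$
where $\Pi$ ranges over finitely many partitions built from level sets of networks. Again, small values lead to rejection. Section F specifies both tests.

**Theorem 4.3 (Sample size for a deep Cox null).** *Suppose that (C1)–(C3) hold and $N,L\ge N_*$. Write $\mathcal G=\mathcal G(N,L,B)$.*

*(a) If (C4) holds and $B\ge B_*$, then for every $n$, $\varphi$ and $g\in\mathcal F$,*
$$
\operatorname{Pow}(\varphi;g)\le\operatorname{Size}(\varphi;\mathcal G)+\frac{Kn}{N^2L^2\log N}.
$$

*(b) For every $B>0$, $d_0>0$ and $n$, there is a test with*
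$$
\operatorname{Size}(\varphi;\mathcal G)\le Ke^{-cn},\qquad
\sup_{g\in\mathcal F(d_0)}\{1-\operatorname{Pow}(\varphi;g)\}\le e^{K\kappa-cn},
$$
*where $c$ and $K$ also depend on $B$ and $d_0$.*

*In particular, under the conditions of (a), for every fixed $B$ and every fixed $g\in\mathcal F$ with $d(g)>0$,*
$$
n^*(g,\mathcal G)\asymp N^2L^2\log N .
$$

The stochastic term in Theorem 3.1 of Su et al. (2024) is $\mathcal S\log(nU)/n$, and in their notation $\mathcal S\log U\asymp\kappa$. Thus refuting a deep Cox model takes about as many observations as estimation over the whole network class. This is so even when the test is designed for one known alternative and is told the baseline hazard under the null. By comparison, the Hölder ball has metric entropy of order $R^{p/\alpha}$ at fixed resolution, and its square root suffices.

## 5 Examples

**Additive hazards.** The model AH I in Section 5.4 of Su et al. (2024) has uniform covariates, exponential censoring and hazard
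$$
0.1t+h(x),\qquad h(x)=0.6+(-x_1+x_2-x_3+x_4-x_5)/30 .
$$
On $[0,1]$ it satisfies (C1)–(C4) for any $\delta>0$ and suitable constants. Also $d(g)>0$, since $\partial_t\partial_{x_1}g\ne0$. The sample sizes of Section 4 therefore apply to it.

If unbounded effects are allowed, a representation can be written down with a stable frailty, as in Hougaard (1986). For standard normal $V$,
$$
S(t|x)=E\exp\left[-t^2\left\{0.05+\frac{h(x)^2}{2V^2}\right\}\right].
$$
This additive hazards model is thus a Weibull–Cox model with one covariate omitted.

**Crossing hazards with a known design.** Let $X$ be uniform, let $\gamma=0$ and $\delta=0$, and take
$$
S(t|x)=\tfrac12\exp(-te^{2x_1})+\tfrac12\exp(-te^{-2x_1}).
$$
The hazard ratio of $x_1=1$ to $x_1=0$ is about $3.76$ at $t=0$ and about $0.14$ at $t=1$. This model already has a finite representation, with $M=2$, $a=0$, $\rho=1$ and log relative risk $4\sigma(x_1+v-1)-2x_1$. The last expression is a network of fixed size, bounded by $2$ for $v\in[0,1]$. The proof of Theorem 4.3(a) applies, with Lemma E.1 used to compute $v$. Together with part (b), this gives $n^*\asymp N^2L^2\log N$ for each fixed $B\ge2$, although the design is known and there is no random censoring.

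## 6 Concluding Remarks

Under (C1)–(C4) and for $B\ge B_*$, a rejection of the nonparametric Cox model is a rejection of proportional hazards together with a limit on the complexity of the relative risk. Theorems 4.2 and 4.3 give the order of the largest limit that $n$ observations can address. They do not contradict the test of Su et al. (2024), whose level is computed at a fixed null distribution. They show how far that level can be uniform for any test that has power.

The constants have not been evaluated, so the results do not give numerical sample sizes. The test in Theorem 4.3(b) uses an exhaustive search. When the design is known exactly, Theorem 3.2 is sharp as an approximation result, but we have not determined the required sample size for a general alternative.

## Supplementary Materials

### A. Proof of Theorem 3.1

We first approximate $f(\cdot|x)$ by a mixture of Gompertz densities, and then remove the error by a small change in censoring. All $C^1$ norms are taken on $[0,1]$.

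For $\beta\ge1$, let $f_b$ and $S_b$ be the density and survival function with hazard $e^{\beta t+b}$. For a finite measure $\pi$, put $f_\pi=\int f_b\,d\pi$ and $S_\pi=\int S_b\,d\pi$. Let $k(s)=\exp(s-e^s)$ and $k_\beta(s)=\beta k(\beta s)$. Direct calculation gives
$$
\|f_b\|_{C^1}\le2\beta e^{-\beta}\quad(b\le-2\beta),\qquad
\exp(-e^{-\beta m})f_{\log\beta-\beta m}(t)=k_\beta(t-m).\tag{A.1}
$$

By (C1), $S\ge s_0:=\exp(-e^{B_0})$ and $f\ge\underline f:=e^{-B_0}s_0$. Extend $\log f(\cdot|x)$ to a $2\pi$-periodic function by higher-order reflection and a cutoff. This linear operation is bounded in both the Hölder norm and the sup-norm. Exponentiating gives extensions $\tilde f_x$ that are uniformly $\alpha$-Hölder, bounded away from zero, and Lipschitz in $x$ in sup-norm. Fix $\tau_0\in(0,1/2]$ with $\tau_0\|\tilde f_x\|_\infty\le s_0/8$ for all $x$ and $g$.

**Lemma A.1.** *Let $u\ge0$ satisfy $\|u-\tilde f_x\|_\infty\le s_0/8$. Map the measure $u(m)\exp(-e^{-\beta m})\,dm$ on $[-\tau_0,1+\tau_0]$ by $m\mapsto\log\beta-\beta m$, and add an atom at $-3\beta$ to make the total mass one. The result $\pi[u]$ is a probability measure on $[-3\beta,3\beta]$, the atom has mass at least $s_0/2$, and*
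$$
\|f_{\pi[u]}-k_\beta*u\|_{C^1}\le K\beta e^{-\beta\tau_0}.
$$

*Proof.* The integral of $u$ over $[-\tau_0,1+\tau_0]$ is at most $(1-s_0)+s_0/4+s_0/4$, which gives the bound on the atom. By (A.1), the difference consists of the atom's contribution and the part of the convolution from outside this interval. The former has norm at most $2\beta e^{-\beta}$. The latter has norm at most $K\beta e^{-\beta\tau_0}$, because $k(s)+|k'(s)|\le Ke^{-|s|}$. ∎

**Lemma A.2.** *There is $\zeta>0$, not depending on $\beta$, with the following property. Suppose that $2\beta e^{-\beta}\le\zeta$ and that a probability measure $\pi$ on $[-3\beta,3\beta]$ satisfies*
$$
\|f_\pi-f(\cdot|x)\|_{C^1}\le\zeta,\qquad\pi([-3\beta,-2\beta])\ge s_0/4.\tag{A.2}
$$
*Then there is a function $\theta(t,b)$ with $|\theta-1|\le\delta/3$ and $|\partial_t\log\theta|\le\delta c_1$ such that*
$$
\int\theta(t,b)f_b(t)\,\pi(db)=f(t|x),\qquad\int\theta(t,b)S_b(t)\,\pi(db)=S(t|x).\tag{A.3}
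$$

*Proof.* Let $\pi_1$ be the restriction of $\pi$ to $[-3\beta,-2\beta]$, and let $\pi_0=\pi-\pi_1$. Take $\theta=\theta_1(t)$ on this interval and $\theta=\theta_0(t)$ elsewhere. Then (A.3) becomes
$$
\begin{pmatrix}f_{\pi_0}&f_{\pi_1}\\S_{\pi_0}&S_{\pi_1}\end{pmatrix}
\begin{pmatrix}\theta_0-1\\\theta_1-1\end{pmatrix}
=\begin{pmatrix}f(\cdot|x)-f_\pi\\S(\cdot|x)-S_\pi\end{pmatrix}.
$$
We have $\|f_{\pi_1}\|_{C^1}\le\zeta$, $\|f_{\pi_0}-f(\cdot|x)\|_{C^1}\le2\zeta$ and $S_{\pi_i}'=-f_{\pi_i}$. So the entries of the matrix are bounded in $C^1$, uniformly in $\beta$. Its determinant is at least
$$
(\underline f-2\zeta)(1-\zeta)s_0/4-\zeta\ \ge\ \underline fs_0/8
$$
for small $\zeta$. The right-hand side of the system has $C^1$ norm at most $K\zeta$. Hence $\|\theta_i-1\|_{C^1}\le K\zeta$ with $K$ free of $\beta$, and it remains to take $\zeta$ small. ∎

*Proof of Theorem 3.1.* Put $\pi_x=\pi[\tilde f_x]$. Since $\alpha>1$,
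$$
\|k_\beta*\tilde f_x-\tilde f_x\|_{C^1}\le K\beta^{-\min(\alpha-1,1)}.
$$
Fix $\beta$ so large that $2\beta e^{-\beta}\le\zeta$ and $\|f_{\pi_x}-f(\cdot|x)\|_{C^1}\le\zeta/2$ for all $x$ and $g$.

Let $W_1$ denote the Wasserstein distance. The map $b\mapsto f_b$ is Lipschitz from $[-3\beta,3\beta]$ to $C^1$, and $\pi_x$ has mass at least $s_0/2$ at $-3\beta$. Hence there is a constant $\varepsilon>0$ such that (A.2) holds for every probability measure $\pi$ on this interval with $W_1(\pi,\pi_x)\le\varepsilon$.

Let $Q_x$ be the quantile function of $\pi_x$. Then $\|Q_x-Q_{x'}\|_{L^1}=W_1(\pi_x,\pi_{x'})\le K|x-x'|$. Extend $Q_x(v)$ periodically in $v$, and extend it to $x\in\mathbb R^p$ by projection onto the cube. Its variation over one period is at most $12\beta$. Let $\Psi$ be its convolution in $(x,v)$ with a smooth probability density supported in a ball of radius $r$. Then $|\Psi|\le3\beta$ and
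$$
\sup_x\int_0^1|\Psi(x,v)-Q_x(v)|\,dv\le Kr .
$$
Fix $r$ with $Kr\le\varepsilon/2$. The derivatives of $\Psi$ are bounded in terms of $\beta$ and $r$.

For each $x$, apply Lemma A.2 to the law of $\Psi(x,v)$ under uniform $v$. Denote the solution by $\theta_x$; it is explicit and hence measurable in $x$. Define
$$
\rho(x,v)=\theta_x\{0,\Psi(x,v)\},\qquad
\gamma(t,x,v)=\gamma(t,x)-\partial_t\log\theta_x\{t,\Psi(x,v)\}.
$$
The second identity in (A.3) at $t=0$ shows that $\rho(x,\cdot)$ is a density. The bounds in the theorem follow from Lemma A.2 and $\gamma\ge c_1$.

The product of $\rho(x,v)$ and the new censoring survival function is $G(t|x)\theta_x\{t,\Psi(x,v)\}$. By (A.3), given $X=x$, the probability of being at risk at time $t$ is $G(t|x)S(t|x)$, and the density of an observed event is $G(t|x)f(t|x)$. These two functions determine the law of $(Y,\Delta)$, and they agree with those of $P_g$.

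Finally, for $v$ uniform on $\{0,\ldots,M-1\}$, the law of $\Psi(\lfloor Mx\rfloor/M,v/M)$ is within $\varepsilon/2+K/M$ of $\pi_x$ in $W_1$. For a large constant $M$, the same construction applies. ∎

### B. Proof of Theorem 3.2

*Upper bound.* We correct the mixing density for the smoothing caused by the kernel, an idea used for other location mixtures by Kruijer et al. (2010). Take $\beta=B/3$, $a(t)=\beta t$ and $r=(\log\beta)/8$, with $B_1$ large enough that $r\ge1$. A de la Vallée Poussin mean gives a trigonometric polynomial $p_x$ of degree at most $r\beta$ with
$$
\|p_x-\tilde f_x\|_\infty\le K(r\beta)^{-\alpha}.
$$
Convolution with $k_\beta$ multiplies $e^{i\omega t}$ by $\Gamma(1-i\omega/\beta)\ne0$. So there is a real trigonometric polynomial $u_x$ of the same degree with $k_\beta*u_x=p_x$.

Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. We have
$$
|\Gamma(1-i\omega)|^{-2}=\frac{\sinh(\pi\omega)}{\pi\omega},\qquad|(\Gamma'/\Gamma)(1-i\omega)|\le K(1+|\omega|).
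$$
Therefore $\chi(\omega/r)/\Gamma(1-i\omega)$ and its derivative have $L^2$ norms at most $Ke^{4r}$. By Plancherel's identity and the Cauchy–Schwarz inequality, this function is the Fourier transform of a function with $L^1$ norm at most $Ke^{4r}$. Consequently $\|v\|_\infty\le Ke^{4r}\|k_\beta*v\|_\infty$ for every trigonometric polynomial $v$ of degree at most $r\beta$.

Apply this to $v=u_x-p_x$. Since $\tilde f_x$ is Lipschitz, $\|p_x-k_\beta*p_x\|_\infty\le K/\beta$. Hence $\|u_x-\tilde f_x\|_\infty\le K\beta^{-1/2}$. For large $B_1$, the function $u_x$ is positive and Lemma A.1 applies, giving
$$
\|f_{\pi[u_x]}-f(\cdot|x)\|_\infty\le K(r\beta)^{-\alpha}+K\beta e^{-\beta\tau_0}\le K(B\log B)^{-\alpha}.
$$

*Lower bound.* For an even integer $\omega\ge2$, let
$$
f(t|x)=e^{-t}+\epsilon x_1\sin(\pi\omega t),\qquad\epsilon=c\omega^{-\alpha}.
$$
Both $e^tf-1$ and $e^tS-1$ have Hölder norm at most $K\epsilon\omega^\alpha$. Thus $g=\log(f/S)\in\mathcal F$ when $c$ is small.

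Let $E_+$ and $E_-$ be the parts of the cube above and below the median of $X_1$. Write $f_\pm$ and $\bar f_\pm$ for averages given $X\in E_\pm$. By (C2), the two conditional means of $X_1$ differ by at least $1/(2c_0)$. Hence the integral of $f_+-f_-$ over $A_j=((j-1)/\omega,j/\omega]$ is $(-1)^{j-1}s$, where $s\asymp\omega^{-\alpha-1}$.

We claim that, for a suitable $\omega\asymp B\log B$, every $\bar f\in\mathcal M_B$ satisfies
$$
\sum_{j=1}^\omega\left|\int_{A_j}(\bar f_+-\bar f_-)\,dt-(-1)^{j-1}s\right|\ge\frac{\omega s}8.\tag{B.1}
$$
The left side is at most $2\iint|\bar f-f|q$, so the claim proves the theorem.

With $\Lambda(t)=\int_0^te^{a}$, we can write
$$
\int_0^t(\bar f_+-\bar f_-)=\Phi\{\Lambda(t)\},\qquad\Phi(z)=\int\exp(-ze^b)\,(\pi_--\pi_+)(db),
$$
for probability measures $\pi_\pm$ on $[-B,B]$. For $z\ge0$, the function $b\mapsto\exp(-ze^b)$ is analytic and bounded by one on $|\operatorname{Im}b|\le1$. Its $m$th derivative on the real line is therefore at most $m!$ in absolute value.

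Divide $[-B,B]$ into at most $8B+1$ intervals of length at most $1/4$, and interpolate in $b$ at $m$ fixed nodes in each. The error is at most $4^{-m}$, uniformly in $z\ge0$. With $m\asymp\log\omega$, we obtain a linear combination $\tilde\Phi$ of at most $KB\log\omega$ real exponentials in $z$ with $|\tilde\Phi-\Phi|\le s/4$ on $[0,\infty)$.

If (B.1) fails, fewer than $\omega/4$ of its terms are at least $s/2$. Then on at least $\omega/4$ of the pairs $(A_{2j-1},A_{2j})$, the function $\Phi\circ\Lambda$ first rises and then falls by more than $s/2$. So $\tilde\Phi$ is nonconstant and has at least $\omega/4$ distinct local maxima. By Rolle's theorem and induction, a nonzero combination of $l$ real exponentials has at most $l-1$ real zeros. Applied to $\tilde\Phi'$, this gives $\omega/4\le KB\log\omega$. That is false when $\omega$ is a sufficiently large multiple of $B\log B$. ∎

### C. Proof of Theorem 4.1

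Every measurable $b$ with $|b|\le B$ is an almost everywhere limit of members of $\mathcal B_\infty$. With the baseline and design held fixed, the corresponding laws converge in total variation. So the size is unchanged if all such $b$ are admitted.

Let $\bar P$ be the law of $Z$ in a Cox model with an omitted real covariate $V$. Assume that $X$ has density $q$, and that the baseline, log relative risk and censoring hazard obey the bounds of the null hypothesis. Write $P_{x,v}$ for the law of $(Y,\Delta)$ given $(X,V)=(x,v)$.

Cut the cube along $x_1$ into $D$ equal slabs, and assign them independent uniform variables $A_j$. For $x$ in slab $j$, let $V(x)$ be the $A_j$-quantile of $V$ given $X=x$. For fixed $A$, the law $P_A=q(x)\,dx\,P_{x,V(x)}$ belongs to the null.

The measures $EP_A^n$ and $\bar P^n$ agree on the event that the $n$ covariates lie in distinct slabs. This event has probability at least $1-c_0n^2/D$. Letting $D\to\infty$ yields
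$$
\bar P^n\varphi\le\operatorname{Size}(\varphi;\mathcal B_\infty).\tag{C.1}
$$
Part (a) follows from Theorem 3.1.

For (b), construct $\bar P$ from the sup-norm approximation in Theorem 3.2, with censoring hazard $\gamma$. Since $f\ge\underline f$ and $S(1|x)\ge s_0$, the two laws of $(X,\min(T,1))$ have chi-squared divergence at most $K(B\log B)^{-2\alpha}$. This also bounds their Kullback–Leibler divergence, which common censoring cannot increase. Pinsker's inequality and (C.1) give the stated bound.

For the last assertion, take the alternative from the lower bound in Section B. Every null density lies in $\mathcal M_B$ and satisfies (B.1), whereas the left side of (B.1) vanishes for the alternative. The integrals in (B.1) are differences of means of the variables
$$
2\Delta I(Y\in A_j,\ X\in E_\pm)/G(Y|X),
$$
which are observable and bounded by $2e^{c_2}$. Reject when the empirical version of the left side is below $\omega s/16$. By Hoeffding's inequality, both errors tend to zero, uniformly over the null. ∎

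### D. Proof of Theorem 4.2(a)

We begin with a reduction that is also used in Section E. Take either representation in Theorem 3.1. Let $V(\cdot)$ be a random function whose value at each $x$ is uniformly distributed. Define a finite measure on the sample space, its mass and its normalization by
$$
\mu_V=q(x)\rho\{x,V(x)\}\,dx\,P_{x,V(x)},\qquad m_V=\int q(x)\rho\{x,V(x)\}\,dx,\qquad P_V=\mu_V/m_V .
$$
Since $|\rho-1|\le\delta/3$, the covariate density of $P_V$ is within $\delta q$ of $q$. Thus $P_V$ is a Cox law with baseline $\beta t$ and a design allowed by the null.

We have $Em_V=1$, so $Em_V^n\ge1$ and $E(m_V^n-1)^2\le Em_V^{2n}-1$. Using $m\le e^{m-1}$, we obtain
$$
P_g^n\varphi\le EP_V^n\varphi+\left(P_g^n\varphi-E\mu_V^n\varphi\right)+\left\{Ee^{2n(m_V-1)}-1\right\}^{1/2}.\tag{D.1}
$$

Now use the smooth representation. Let $\chi$ be smooth, equal to one on $[0,1]^p$ and supported in $[-1,2]^p$. For $h\le1$ and independent uniform variables $A_j$ on $[0,1]$, put
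$$
V(x)=\sum_{j\in\mathbb Z^p}A_j\chi(x/h-j)\pmod 1 .
$$
At each $x$ some $A_j$ has coefficient one, so $V(x)$ is uniform. The restrictions of $V$ to sets at mutual sup-distance greater than $3h$ are independent.

By the periodicity of $\Psi$, the function $\Psi\{x,V(x)\}$ is smooth, and its derivatives of order $l$ are $O(h^{-l})$. Its Hölder norm is thus at most $Kh^{-\alpha}$. Choose $h=(K/R)^{1/\alpha}$, which is at most one for $R\ge R_*$. Then $P_V\in\mathcal H_\delta(\mathcal B_R)$.

The measures $E\mu_V^n$ and $P_g^n$ agree when all covariates are more than $3h$ apart. Hence the middle term of (D.1) is at most $c_0n^2(6h)^p$.

Split $m_V-1$ into integrals over the cubes of the $h$-grid. These $O(h^{-p})$ terms are centered and bounded by $c_0h^p$. They fall into $5^p$ groups, each consisting of independent terms. Convexity and Hoeffding's lemma give $Ee^{2n(m_V-1)}\le\exp(Kn^2h^p)$.

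If $n^2h^p\le1$, the last two terms of (D.1) therefore sum to at most $Knh^{p/2}$. Otherwise the assertion is trivial. ∎

### E. Proof of Theorem 4.3(a)

The network will compute the omitted covariate by adding entries from two random tables. This is simple tabulation hashing (see Pătraşcu and Thorup, 2012). The tables are read by bit extraction (Bartlett et al., 2019), and large weights are exchanged for depth, as in Elbrächter et al. (2021). To keep that exchange within depth $O(L)$, we store the digits with gaps between them.

**Lemma E.1.** *Let $w\ge M$ be an integer and $\ell$ a power of two. Put $r=\lfloor\log_Mw\rfloor$ and $D=w^2\ell^2r$. For $x_1<1$, write $\lfloor D^2x_1\rfloor=Dj(x)+j'(x)$ with $0\le j,j'<D$. For any tables $A,A'\in\{0,\ldots,M-1\}^D$ and any $F:\{0,\ldots,M-1\}^{p+1}\to[-B_*,B_*]$, there is a network in $\mathcal G(Kw,K\ell,B_*)$ that equals*
$$
F\left(\lfloor Mx\rfloor,\ A_{j(x)}+A'_{j'(x)}\bmod M\right)
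$$
*outside a set of Lebesgue measure at most $(p+1)/D$. All its values lie between $\min F$ and $\max F$.*

*Proof.* Values can be carried between layers using $u=\sigma(u)-\sigma(-u)$. Put $\varsigma(u)=\sigma(u)-\sigma(u-1)$. For integers $i$ and $u$, the indicator of $i=u$ is $e_u(i)=\sigma(1-|i-u|)$.

*Step 1: parameter size.* It suffices to build a network of width $O(w)$ and depth $\ell'=O(\ell)$ with parameters bounded by $w^s$, for a constant integer $s$. Indeed, divide each of its $\ell'+1$ matrices by $w^s$, and divide its $i$th shift vector by $w^{si}$ for $i=1,\ldots,\ell'+1$. All parameters are then in $[-1,1]$, and the output is divided by $w^{s(\ell'+1)}$.

Append a layer with $w$ copies of the positive part and $w$ copies of the negative part of the output. Summing the copies multiplies by $w$ in each further layer, so $O(\ell)$ layers restore the scale.

*Step 2: addresses.* Write each of $j$ and $j'$ as five digits $(i_1,\ldots,i_5)$ with radices $(w,w,\ell,\ell,r)$. Split the digits of radix $\ell$ into bits. This gives $O(1+\log\ell)$ digits of $x_1$, each with a radix $H\le w$. They are produced by iterating $y\mapsto Hy-\lfloor Hy\rfloor$ from $y=x_1$.

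If the fractional part of $D^2x_1$ is at most $1-1/D$, then every remainder is at most $1-D^{-3}$. In that case
$$
\lfloor Hy\rfloor=\sum_{d=1}^{H-1}\varsigma\{D^3(Hy-d)+1\}.
$$
Multiplication by $D^3$ takes $O(1+\log\ell)$ layers with weights at most $w$. So all digits are found, and the bits recombined by Horner's rule, in depth $O\{(1+\log\ell)^2\}=O(\ell)$.

The same formula gives $\lfloor Mx_i\rfloor$ when the fractional part of $Mx_i$ is at most $1-1/D$. The excluded set has measure at most $(p+1)/D$.

*Step 3: storage.* Consider one table. Pack the $r$ entries sharing $(i_1,\ldots,i_4)$ as the base-$M$ digits of an integer $d_{i_1i_2i_3i_4}<w$. Define
$$
y_{i_1i_2i_3}=\sum_{m=0}^{\ell-1}2d_{i_1i_2i_3m}(2w)^{-m-1}\in[0,1].
$$
This number is retrieved from its address by
$$
y_{i_1i_2i_3}=\sum_{m=0}^{\ell-1}\sum_{u'=0}^{w-1}\sigma\left\{\sum_{u=0}^{w-1}y_{uu'm}e_u(i_1)+e_{u'}(i_2)-1-|i_3-m|\right\}.
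$$
Each $m$ requires $O(1)$ layers of width $O(w)$. We carry the indicators, the partial sum and the counter $i_3-m$, which decreases by one at each step.

*Step 4: reading an entry.* For a number $y$ of the above form with leading digit $d$, we have $2wy=2d+y'$, where $y'\in[0,1]$ encodes the remaining digits. Therefore
$$
d=\sum_{u=1}^{w-1}\varsigma(2wy-2u+1),\qquad y'=2wy-2d .
$$
Iterating gives $d_0,\ldots,d_{\ell-1}$ in depth $O(\ell)$ with parameters $O(w)$. Along the way we accumulate $d_{i_4}=\sum_m\sigma(d_m-w|i_4-m|)$, again using a counter.

Each base-$M$ digit $z_m$ of $d_{i_4}$ is a linear combination of the indicators $e_u(d_{i_4})$. The required entry is $\sum_{m<r}\sigma(z_m-M|i_5-m|)$.

*Step 5: output.* Read both tables in parallel, and encode $(\lfloor Mx\rfloor,A_j,A'_{j'})$ as one integer below $M^{p+2}$. Interpolate the required outputs by a piecewise linear function that is constant beyond its first and last nodes. This is a network of constant size with values between $\min F$ and $\max F$. ∎

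**Lemma E.2.** *Let $\xi_j,\xi'_{j'}$, $0\le j,j'<D$, be independent and uniform on a set with $m$ elements. Suppose that $|H_{jj'}|\le K_0/D^2$, and that $H_{jj'}$ has mean zero in either argument when the other is fixed. Then $\Xi=\sum_{j,j'}H_{jj'}(\xi_j,\xi'_{j'})$ satisfies*
$$
Ee^{t\Xi}\le1+Kt^2/D^2\qquad(0\le t\le cD),
$$
*where $c$ and $K$ depend only on $m$ and $K_0$.*

*Proof.* The mean-zero conditions give
$$
\Xi=\sum_{u,u'}\sum_{j,j'}H_{jj'}(u,u')\{I(\xi_j=u)-1/m\}\{I(\xi'_{j'}=u')-1/m\}.
$$
By convexity, it suffices to bound $E\exp(tm^2\mathbf u^\top\mathbf H\mathbf u')$. Here $\mathbf H$ has Frobenius norm at most $K_0/D$, and the coordinates of $\mathbf u$ and $\mathbf u'$ are independent, centered and bounded by one.

By Hoeffding's lemma, replacing first $\mathbf u$ and then $\mathbf u'$ by a standard Gaussian vector does not decrease the expectation. If $s_i$ are the singular values of $\mathbf H$, the Gaussian expectation is
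$$
\prod_i(1-t^2m^4s_i^2)^{-1/2}\le(1-t^2m^4K_0^2/D^2)^{-1/2}.\qquad∎
$$

*Proof of Theorem 4.3(a).* For $N,L\ge N_*$, choose $w\asymp N$ and $\ell\asymp L$ so that the networks of Lemma E.1, padded with identity layers, belong to $\mathcal G$. Then $D\asymp\kappa$. We may assume that $n\le cD$, since the assertion is otherwise trivial.

Use the finite representation of Theorem 3.1. Fill the two tables with independent uniform entries, and put $V(x)=A_{j(x)}+A'_{j'(x)}$, with all such sums taken modulo $M$. The slab $E_{jj'}$ with address $(j,j')$ has probability at most $c_0/D^2$. We bound the three terms of (D.1).

For the first term, replace the log relative risk of $P_V$ by the network of Lemma E.1, keeping the baseline and design. The new law belongs to $\mathcal H_\delta(\mathcal G)$ and is within $K/D$ of $P_V$ in total variation. Hence
$$
EP_V^n\varphi\le\operatorname{Size}(\varphi;\mathcal G)+Kn/D .
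$$

For the third term, write
$$
m_V-1=\sum_{j,j'}\int_{E_{jj'}}\{\rho(x,A_j+A'_{j'})-1\}\,q(x)\,dx .
$$
Lemma E.2 applies and bounds that term by $Kn/D$.

For the middle term, let $\mu_v$ be the measure $\mu_V$ for the constant function $V=v$. Theorem 3.1 states that $M^{-1}\sum_v\mu_v=P_g$. So the densities $r_v=d\mu_v/dP_g$ satisfy $0\le r_v\le M$ and $M^{-1}\sum_vr_v=1$. The density of $E\mu_V^n$ relative to $P_g^n$ is $\mathcal L=E\prod_ir_{V(X_i)}(Z_i)$.

With an independent copy $(\tilde A,\tilde A')$ of the tables,
$$
P_g^n\mathcal L^2=E(1+\Xi)^n,\qquad
\Xi=\sum_{j,j'}\int_{\{X\in E_{jj'}\}}\left(r_{A_j+A'_{j'}}\,r_{\tilde A_j+\tilde A'_{j'}}-1\right)dP_g\ \ge-1 .
$$
Each summand is bounded by $c_0M^2/D^2$. Averaging over either $\xi_j=(A_j,\tilde A_j)$ or $\xi'_{j'}=(A'_{j'},\tilde A'_{j'})$ makes the two subscripts independent and uniform, so the summand averages to zero. Lemma E.2 gives
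$$
P_g^n\mathcal L^2\le Ee^{n\Xi}\le1+Kn^2/D^2 .
$$
Since $P_g^n\mathcal L=Em_V^n\ge1$, it follows that $P_g^n|\mathcal L-1|\le Kn/D$. This bounds the middle term and completes the proof. ∎

### F. Proofs of Theorems 4.2(b) and 4.3(b)

In this section, constants may also depend on $B$ and $d_0$. Condition (C4) is not used. Write $1_E$ for $I(X\in E)$.

We have $|\psi_g|_1\le1+e^{B_0}$. Under a law with log hazard $g'$ and at-risk probability $y(t,x)=P(Y\ge t|X=x)$,
$$
E(\psi_{g,j}|X=x)=\int_{I_j}\{e^{g'(t,x)}-e^{g(t,x)}\}\,y(t,x)\,dt.\tag{F.1}
$$

**Lemma F.1.** *There are constants $J$ and $\eta>0$ with the following property. Let $g\in\mathcal F(d_0)$, and let $P$ be a null law whose log relative risk satisfies $|b|\le B$. Let $\Pi$ be a finite partition of the cube into cells of sup-diameter at most $1/J$, on each of which $b$ varies by at most $1/J$. Then*
$$
\sum_{E\in\Pi}|P(\psi_g1_E)|_1\ge\eta .
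$$

*Proof.* Under $P$, the function $y$ is bounded away from zero and uniformly Lipschitz in $t$. Choose $t_j\in I_j$ and $x_E\in E$, and let $e^{a_j}$ be the average of $e^a$ over $I_j$.

In (F.1), replace $y(t,x)$, $b(x)$ and $g(t,x)$ by $y(t_j,x)$, $b(x_E)$ and $g(t_j,x_E)$. Each replacement changes the integrand by at most $K/J$. Integrating over $E$ gives
$$
|P(\psi_{g,j}1_E)|\ge\frac{P(X\in E)}J\left\{c\,|a_j+b(x_E)-g(t_j,x_E)|-\frac KJ\right\}.
$$
The step function $a_j+b(x_E)$ is additive in $(t,x)$, the function $g$ is Lipschitz, and $q'\ge q/2$. So the sum over $j$ and $E$ is at least $cd_0-K/J$. Take $J$ large. ∎

Fix $\epsilon>0$ with $\epsilon\le\eta/4$ and $c_0\epsilon^2\le\eta^2/(4J)$. Since $\mathcal F$ is totally bounded, there is a set $\mathcal F'\subset\mathcal F(d_0)$ of at most $K$ functions such that each $g\in\mathcal F(d_0)$ has a neighbor $g'\in\mathcal F'$ with $\|e^g-e^{g'}\|_\infty\le\epsilon$. By (F.1), under $P_g$,
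$$
|E(\psi_{g'}|X)|_1\le\epsilon.\tag{F.2}
$$

*Proof of Theorem 4.2(b).* The interpolation inequality for Hölder norms gives $\|\nabla b\|_\infty\le KB^{1-1/\alpha}R^{1/\alpha}$ for $b\in\mathcal B_R$. Hence one partition into $D\asymp R^{p/\alpha}$ equal cubes satisfies the conditions of Lemma F.1 for all these $b$. Reject when
$$
\min_{g'\in\mathcal F'}U_{g'}\le\eta^2/(2J).
$$

Under any law $P$, we have $EU_{g'}=D\sum_E|P(\psi_{g'}1_E)|_2^2$. Under the null, this is at least $\eta^2/J$ for every $g'\in\mathcal F'$, by Lemma F.1 and the Cauchy–Schwarz inequality. Under $P_g$, it is at most $c_0\epsilon^2\le\eta^2/(4J)$ for the neighbor of $g$, by (F.2).

In both cases each cube has probability at most $K/D$. The kernel of $U_{g'}$ therefore has second moment at most $KD$, and its conditional mean given one observation is bounded by $K$. Thus $\operatorname{Var}U_{g'}\le K(1/n+D/n^2)$. Chebyshev's inequality and a union bound over $\mathcal F'$ finish the proof. ∎

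*Proof of Theorem 4.3(b).* We use the covering argument of Schmidt-Hieber (2020). Take $N_*\ge\max(p,2)$. A network in $\mathcal G$ has at most $(L+1)N(N+1)$ parameters, and its $l$th layer is bounded by $(N+1)^l$. By induction on the layers, changing each parameter by at most $u$ within $[-1,1]$ changes the output by at most $u(L+1)(N+1)^{L+1}$. Hence $\mathcal G$ contains a $1/(4J)$-net in sup-norm with at most $e^{K\kappa}$ elements.

For each $\tilde b$ in the net, form a partition by intersecting the cubes of side $1/J$ with the sets
$$
\{x:\ i/(2J)\le\tilde b(x)<(i+1)/(2J)\},\qquad i\in\mathbb Z .
$$
Each partition has at most $K$ nonempty cells. It satisfies the conditions of Lemma F.1 for every $b$ within $1/(4J)$ of $\tilde b$. Define $T_{g'}$ by maximizing over these partitions, and reject when
$$
\min_{g'\in\mathcal F'}T_{g'}\le\eta/2 .
$$

For a fixed partition and a fixed $g'$, Hoeffding's inequality shows that the empirical sum differs from its population value by more than $\eta/4$ with probability at most $Ke^{-cn}$.

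Under a null law, one partition has population value at least $\eta$ for every $g'\in\mathcal F'$. So the size is at most $Ke^{-cn}$. Under $P_g$, every partition has population value at most $\eta/4$ for the neighbor of $g$, by (F.2). A union bound over the partitions bounds the type II error by $e^{K\kappa-cn}$. ∎
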